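# QUANTILE AND ROBUST PARTIALLY LINEAR ESTIMATION WITH PROPORTIONALLY MANY BASIS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study M-estimation of the slope in a partial linear model whose nonparametric component is expanded in as many as $(1-\delta)n$ basis functions of arbitrary form. The loss is convex and Lipschitz, so unsmoothed quantile and composite quantile regression are included, and a convex penalty is allowed. We assume that the errors are independent of the linear predictor $X$ given the nonlinear predictor $Z$, with a finite mean and a regular density. We also assume that the unpenalized basis functions approximate $E[X|Z]$ within $o(n^{-1/2})$, and that the penalized approximation error of the nonparametric component tends to zero at any rate. We prove that the estimator is $\sqrt n$-consistent and that, for scalar $X$, its limit laws are explicit centered scale mixtures of normals. Proper mixtures do occur. For every quantile level other than $1/2$, a finite mean is necessary for $\sqrt n$-consistency over all bases. Under a further condition for variance estimation, we give valid confidence sets of diameter $O_P(n^{-1/2})$. The studentized estimator is then asymptotically normal for the Huber loss, and for the check loss smoothed with any vanishing bandwidth of larger order than $1/n$.

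**Mathematics Subject Classification.** 62F12, 62F35, 62G08, 62G20.

*Keywords and phrases.* Partial linear model, quantile regression, robust regression, many regressors, contiguity.

## 1. Introduction

The partial linear model is

$$Y=X^T\beta+g(Z)+\text{error},\tag{1.1}$$

where $\beta\in\mathbb R^p$ is the parameter of interest and $g$ is an unknown function. A standard approach expands $g$ in $K$ basis functions and minimizes a convex loss. Yoshida [24] considered this approach with radial basis functions for mean, quantile, composite quantile and Huber regression, and added a dimension reduction step to control the variance caused by a large $K$. His theory keeps $K$ fixed and assumes that $g$ lies exactly in the span of the basis, and his Remark 3.3 leaves the model bias open. His simulation, however, includes $K=81$, $n=200$ and errors without a mean. This raises the question of how a robust estimator of $\beta$ behaves when $K$ is a fixed fraction of $n$ and the basis is arbitrary. In that regime $g$ need not be estimated consistently.

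For least squares, the question was answered by Cattaneo *et al.* [4], who used the closed form of the estimator. For quantile regression with general regressors, the available normal approximations need $K$ to be a small power of $n$ [3, 13, 14]. Work on fixed effects lets the group size tend to infinity [1, 5, 10]. When $K$ is proportional to $n$, M-estimators have mainly been studied for Gaussian or similar random designs [6, 7], and the usual bootstrap schemes are known to fail [8]. The closest results are those of Lei *et al.* [17] and Bellec *et al.* [2]. The former treat a fixed design under conditions which they verify for random matrix models, with a smooth strongly convex loss and sub-Gaussian errors. The latter treat a Gaussian design, a loss with Lipschitz derivative and a strongly convex penalty. Wen *et al.* [22] allow arbitrary controls with $K<n/2$, but study a permutation test rather than an M-estimator. To our knowledge, no limit law is known for quantile or Huber regression with proportionally many arbitrary controls.

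We obtain such a law here. No condition is placed on the shape of the basis functions, their leverages or their Gram matrix. We assume instead that $X$ is the sum of a function of $Z$, which the unpenalized basis approximates well, and noise which is independent across observations and independent of the errors. Limit laws are taken over both this noise and the errors. For errors with a finite mean and a regular density, and a model bias tending to zero, we show the following.

- The M-estimator is $\sqrt n$-consistent for every coercive convex Lipschitz loss. For $p=1$ it is asymptotically a scale mixture of centered normals (Theorem 3.1).
- If the variance of the noise in $X$ can be estimated, a score inversion gives valid confidence sets (Theorem 3.2). Wald inference is also valid in several cases, including the check loss after very slight smoothing (Theorem 3.3).
- For quantile levels other than $1/2$, the finite mean cannot be weakened (Theorem 3.4).

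The proof does not linearize the estimator. As in Hodges and Lehmann [15], the event $\{\hat\beta\le b\}$ is described by the sign of a monotone score. As in Rosenbaum [19], the null law of the score comes from the randomness of $X$, however the residuals were computed. Le Cam's third lemma then gives its law at nearby $b$. The main new step is to show that the drift of the score is bounded away from zero for every basis. We do this by splitting the error density into two components and applying monotonicity to one of them.

Section 2 defines the estimator and the confidence set, and Section 3 states the results. Section 4 specializes them to particular losses, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Estimation

We condition on $Z_1,\dots,Z_n$ and suppose that

$$Y_i=X_i^T\beta+g_i+s_i\varepsilon_i,\qquad X_i=m_i+V_i,\qquad i=1,\dots,n.\tag{2.1}$$

Here $g_i=g(Z_i)$, $s_i=s(Z_i)>0$ is an unknown scale, and $m_i=E[X_i|Z_i]$. The dimension $p$ and the law of $\varepsilon_i$ are fixed. Everything else may depend on $n$. Symbols without the index $i$ denote the stacked vectors or matrices. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

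Let $\mathcal L\subset\mathbb R^n$ be spanned by the constant vector $\mathbf 1$ and the vectors $(\phi_j(Z_i))_{i\le n}$, $j\le K$. Let $J:\mathcal L\to[0,\infty]$ be a proper, lower semicontinuous convex penalty which is unchanged by adding constants. Its unpenalized space is

$$\mathcal L_0=\{v\in\mathcal L: J(u+av)=J(u)\text{ for all }u\in\mathcal L,\ a\in\mathbb R\}.$$

The main case is $J=0$, for which $\mathcal L_0=\mathcal L$. For a fixed number $k$ of losses $\rho_1,\dots,\rho_k$, define

$$F(y)=\min_{u\in\mathcal L,\ \mu\in\mathbb R^k}\Big\{\frac1k\sum_{l=1}^k\sum_{i=1}^n\rho_l(y_i-u_i-\mu_l)+J(u)\Big\},\qquad \hat\beta\in\operatorname*{argmin}_{b}F(Y-Xb).\tag{2.2}$$

The case $k=1$ is ordinary M-estimation, and $k>1$ covers composite quantile regression. Any measurable choice of minimizer is allowed.

The losses will be convex and 1-Lipschitz. Then $F$ is convex, $|F(y)-F(y')|\le|y-y'|_1$, and $F$ is invariant under translation by $\mathcal L_0$. Let $\psi(y)$ be the subgradient of $F$ at $y$ of least norm. It belongs to $[-1,1]^n$ and is orthogonal to $\mathcal L_0$. We use the score and the variance estimator

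$$\hat S(b)=n^{-1/2}X^T\psi(Y-Xb),\qquad \hat B(b)=\frac1n\sum_{i=1}^n\psi_i(Y-Xb)^2\,\hat\Sigma_i .$$

To define $\hat\Sigma_i$, let $M$ be the orthogonal projection onto $\mathcal L^\perp$ and let $\tilde X=MX$. We take either

$$\text{(I)}\quad\hat\Sigma_i=\frac{X^TMX}{\operatorname{tr}M}\qquad\text{or}\qquad\text{(II)}\quad\hat\Sigma_i=\frac{X_i\tilde X_i^T+\tilde X_iX_i^T}{2M_{ii}} .$$

The second choice is the leave-out estimator of Kline *et al.* [16]. With $\chi^2_{p,1-\alpha}$ denoting the chi-square quantile, the confidence set is

$$\mathcal C=\{b:\ \hat S(b)\hat S(b)^T\preceq\chi^2_{p,1-\alpha}\,\hat B(b)\}.\tag{2.3}$$

Finally, let $\hat A$ be the matrix whose $j$th column is $\frac12\{\hat S(\hat\beta-n^{-1/2}1_j)-\hat S(\hat\beta+n^{-1/2}1_j)\}$, where $1_j$ is the $j$th coordinate vector.

**Remark 2.1.** For the check loss with $J=0$, the vector $\psi$ consists of the centered regression rank scores, which solve the dual linear program. Thus (2.3) is the rank score inversion of [11] with a different variance. Neither $\mathcal C$ nor $\hat A$ requires density estimation.

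**Remark 2.2.** With $J=0$ and $k=1$, (2.2) is the ordinary estimator (2.3) of [24]. The basis may have been reduced beforehand by any method that is independent of $(V,\varepsilon)$. We do not analyze a reduction computed from the same responses.

## 3. Theoretical result

Throughout, $C$ and $\delta$ are positive constants and $\Sigma_i=\operatorname{Cov}(V_i)$.

**Assumptions A.**

A1. The $V_i$ are independent, with $EV_i=0$, $E|V_i|^4\le C$ and $\Sigma_i\succeq C^{-1}I_p$.

A2. The $\varepsilon_i$ are i.i.d. and independent of $V$, and $C^{-1}\le s_i\le C$. Their density $f$ is absolutely continuous, and $\{f>0\}$ is an interval. With $\ell=-f'/f$, the Fisher information $I_f=E\ell(\varepsilon_1)^2$ is finite.

A3. $E|\varepsilon_1|<\infty$. In this case we absorb the mean into $g$, so that $E\varepsilon_1=0$.

**Assumptions B.**

B1. $\dim\mathcal L\le(1-\delta)n$.

B2. Each column of $m$ is within $\ell_1$ distance $o(\sqrt n)$ of $\mathcal L_0$.

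B3. $\inf_{u\in\mathcal L}\{|g-u|_1+J(u)\}=o(n)$.

**Assumption C.** Each $\rho_l$ is nonnegative, convex and 1-Lipschitz. It may depend on $n$, but it converges uniformly to a function $\rho_l^0$ with $\rho^0_l(0)=0<\rho_l^0(x)$ for $x\ne0$.

Assumption B2 holds automatically when $X$ is independent of $Z$. In a randomized experiment it can be enforced by including the assignment probability as an unpenalized basis function. For $J=0$, B3 says only that the mean absolute model bias tends to zero.

Write $e=Y-X\beta$ and $\psi_i=\psi_i(e)$, and define

$$A_n=\frac1n\sum_{i=1}^n\frac{\ell(\varepsilon_i)\psi_i}{s_i}\,\Sigma_i,\qquad B_n=\frac1n\sum_{i=1}^n\psi_i^2\,\Sigma_i.\tag{3.1}$$

These matrices depend on the errors but not on $V$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.** *Suppose that Assumptions* A, B *and* C *hold.*

(i) *There is $c>0$, not depending on the basis or the penalty, such that all eigenvalues of $A_n$ and $B_n$ lie in $[c,1/c]$ with probability tending to one. Moreover, $\sqrt n(\hat\beta-\beta)=O_P(1)$.*

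(ii) *If $p=1$, then for every $x\in\mathbb R$,*

$$P\big(\sqrt n(\hat\beta-\beta)\le x\big)-E\,\Phi\big(xA_n/\sqrt{B_n}\big)\to0.\tag{3.2}$$

(iii) *If $p=k=1$, then* (3.2) *holds without* A3 *and* B3.

Thus the estimator has no asymptotic bias, and its asymptotic variance is the possibly random number $B_n/A_n^2$. The next two theorems make this usable for inference.

**Assumption D.** Either the $\Sigma_i$ are all equal and (I) is used, or $\max_i|m_i|\le C$, $\min_iM_{ii}\ge C^{-1}$ and (II) is used.

**Theorem 3.2.** *Under Assumptions* A–D*, $P(\beta\in\mathcal C)\to1-\alpha$ and $\sup_{b\in\mathcal C}|b-\beta|=O_P(n^{-1/2})$. If $k=1$, the coverage statement holds without* A3 *and* B3.

**Theorem 3.3.** *Suppose that Assumptions* A, B *and* C *hold, together with one of the following conditions:*

(a) *each $\rho_l'$ is Lipschitz with constant $\lambda_n=o(n)$;*

(b) *$\dim\mathcal L=o(n)$ and $s_i\equiv1$;*

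(c) *$k=1$, $J=0$, the loss is the check loss, and $\mathcal L$ is a direct sum of subspaces supported on disjoint groups of observations of bounded size.*

*Then*

$$\sqrt n(\hat\beta-\beta)=A_n^{-1}\hat S(\beta)+o_P(1),\qquad \hat A=A_n+o_P(1).$$

*If Assumption* D *also holds, then*

$$\hat B(\hat\beta)^{-1/2}\hat A\,\sqrt n(\hat\beta-\beta)\xrightarrow{D}N(0,I_p).$$

*In case* (b)*, let $q_l$ minimize $E\rho_l^0(\varepsilon_1-q)$, and put $\bar\psi(x)=k^{-1}\sum_l(\rho_l^0)'(x-q_l)$ and $\bar\Sigma=n^{-1}\sum_i\Sigma_i$. Then*

$$A_n=E[\ell(\varepsilon_1)\bar\psi(\varepsilon_1)]\,\bar\Sigma+o_P(1),\qquad B_n=E[\bar\psi(\varepsilon_1)^2]\,\bar\Sigma+o_P(1).$$

Quantile regression with a fixed number of regressors needs no moments. Over arbitrary bases the situation is different.

**Theorem 3.4.** *Let $p=k=1$, $J=0$, $g=m=0$ and $s_i\equiv1$. Let the loss be the check loss $\rho_\tau(x)=x(\tau-1\{x<0\})$ with $\tau\in(0,1)$ and $\tau\neq1/2$, and assume* A1 *and* A2*. Then $\hat\beta$ is $\sqrt n$-consistent for every sequence of bases satisfying* B1 *if and only if $E|\varepsilon_1|<\infty$. If the mean is infinite, $\sqrt n$-consistency fails for some bases with $\dim\mathcal L=o(n)$. The same failure occurs for $\tau=1/2$ if the sample means of the errors are not tight.*

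**Remark 3.5.** Suppose that $p>1$, $J=0$ and the components of $V_i$ are independent. To study one coefficient, we can condition on the other columns of $X$ and add them to the basis. Then (3.2) applies to that coefficient, with $A_n$ and $B_n$ computed from the enlarged basis.

**Remark 3.6.** In Theorem 3.1(i)–(ii), B1 is used only to show that $F(e)\ge c_0n$ with probability tending to one, for some $c_0>0$. These conclusions therefore also hold for penalized fits with $K\ge n$ whenever this bound holds, with $c$ depending on $c_0$.

## 4. Example

In this section $p=1$, $s_i\equiv1$ and $\Sigma_i\equiv1$.

### 4.1. Quantile regression

If $K=o(n)$, Theorem 3.3(b) gives the classical variance $\tau(1-\tau)/f(q_\tau)^2$, where $q_\tau$ is the $\tau$-quantile of $f$. No stronger growth condition on $K$ is needed.

If $K$ is proportional to $n$, the variance takes a different form. Consider median regression, $\rho(x)=|x|$, with $J=0$ and a fixed effect for each group of three observations. Suppose that $g\in\mathcal L$. Within a group, $\psi$ equals $-1$, $0$ and $1$ at the smallest, middle and largest error. Hence $B_n=2/3$, and integration by parts gives $A_n\to2\int f^2$. By Theorem 3.1(iii),

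$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}N\Big(0,\ \tfrac16\big(\textstyle\int f^2\big)^{-2}\Big).$$

The density at the median no longer determines the variance.

The mixture in (3.2) can be proper. Take $\rho(x)=|x|$, $J=0$, standard normal errors and $g=m=0$. Split the sample into four blocks of the same even size, and let $v=(1,-1,\dots,1,-1)$. Choose the basis so that

$$\mathcal L^\perp=\{(\theta_1v,\ \theta_2v,\ \tfrac12(\theta_1+\theta_2)v,\ z):\ \theta_1,\theta_2\in\mathbb R,\ \mathbf 1^Tz=0\}.$$

By duality, $F(y)$ is the maximum of $w^Ty$ over $w\in\mathcal L^\perp\cap[-1,1]^n$. Let $W_j$ be the inner product of $v$ with the $j$th block of $\varepsilon$. The maximizer has $\theta_j=\operatorname{sign}(W_j+W_3/2)$ for $j=1,2$. So $B_n=1$ if these two signs agree, and $B_n=3/4$ otherwise. Also $A_n=F(\varepsilon)/n\to(8\pi)^{-1/2}$. The limit law is therefore

$$\omega N(0,8\pi)+(1-\omega)N(0,6\pi),\qquad\omega=\tfrac12+\tfrac1\pi\arcsin\tfrac15 .$$

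### 4.2. Composite quantile regression

Taking $\rho_l=\rho_{\tau_l}$ gives the estimator of Zou and Yuan [25]. Theorems 3.1 and 3.2 apply without symmetry of $f$. If $K=o(n)$, Theorem 3.3(b) gives their variance

$$\frac{\sum_{l,l'}\min(\tau_l,\tau_{l'})\{1-\max(\tau_l,\tau_{l'})\}}{\{\sum_lf(q_l)\}^2}.$$

### 4.3. M-type robust regression

The Huber loss, rescaled to be 1-Lipschitz, satisfies condition (a) for every cutoff. So does the check loss convolved with a bounded, compactly supported density of bandwidth $h$, as in [9, 13], provided that $h\to0$ and $nh\to\infty$. For these losses, Wald inference is valid under Assumptions A, B and D.

The penalty may be the thin plate roughness penalty of Wood [23]. In that case B2 requires $E[X|Z]$ to be close to a polynomial in the null space of the penalty, or to additional unpenalized basis functions.

## 5. Discussion

Under Assumptions A–C, quantile and robust estimators of the slope remain $\sqrt n$-consistent with proportionally many basis functions of any form, and the model bias in $g$ needs no rate. The price of an arbitrary basis is a finite mean and, possibly, a random asymptotic variance. Slash errors, used in the simulation of [24], fall just outside this range. For them the confidence set (2.3) with $k=1$ keeps its level, but at $\tau\ne1/2$ some bases destroy the $\sqrt n$ rate.

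Several questions are not settled here. For the unsmoothed check loss outside cases (b) and (c), we have not proved a joint limit law for $p>1$ or the validity of Wald intervals. We do not know whether median regression keeps the $\sqrt n$ rate over all bases under symmetric Cauchy-type tails. Finally, the error scale may depend on $Z$ but not on $X$. When it depends on $X$, incidental parameter bias is to be expected [1, 5].

## Appendix

By B2, $X$ differs from $U=V+R$ by a matrix whose columns lie in $\mathcal L_0$, where $R$ is nonrandom and $\sum_i|R_i|=o(\sqrt n)$. Put

$$e_t=e-Ut/\sqrt n,\qquad G(t)=F(e_t),\qquad S(t)=n^{-1/2}U^T\psi(e_t).$$

Then $S(t)=\hat S(\beta+t/\sqrt n)$, and $\hat t=\sqrt n(\hat\beta-\beta)$ minimizes the convex function $G$. Since $-S(t)$ is a subgradient of $G$ at $t$,

$$\{S(t)-S(t')\}^T(t-t')\le0.\tag{A.1}$$

If $(u,\mu)$ attains $F(y)$, the criterion in (2.2) at this $(u,\mu)$, viewed as a function of $y$, touches $F$ from above. Hence

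$$\psi_i(y)\in\frac1k\sum_l\partial\rho_l(y_i-u_i-\mu_l).\tag{A.2}$$

For a nonrandom matrix $Q$ of bounded operator norm, a variance calculation using A1 gives

$$V^TQV=\sum_iQ_{ii}\Sigma_i+O_P(\sqrt n).\tag{A.3}$$

We write $N$ for a standard normal vector independent of everything else. Constants denoted by $C'$ may change from line to line.

**Lemma A.1.** *Let $\psi$ be any sequence of measurable maps from $\mathbb R^n$ to $[-1,1]^n$. Let $f$ be any density with finite Fisher information, and assume* A1 *without the lower bound on $\Sigma_i$. For fixed $t$, the laws of $(V,e)$ and $(V,e_t)$ are mutually contiguous. If $(T_n(e),A_n,B_n)$ converges in law to $(T,A,B)$ along a subsequence, for some statistic $T_n$, then along it*

$$(T_n(e_t),S(t))\xrightarrow{D}(T,\ B^{1/2}N-At).$$

*In particular, $S(t)=O_P(1)$.*

*Proof.* Passing from $e$ to $e_t$ replaces $\varepsilon_i$ by $\varepsilon_i-w_i$, where $w_i=U_i^Tt/(s_i\sqrt n)$. Along a further subsequence, $I_fn^{-1}\sum_it^T\Sigma_it/s_i^2\to v$. Then $I_f|w|^2\to v$ and $\max_i|w_i|\to0$ in probability.

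Conditionally on $V$, we apply local asymptotic normality for location alternatives ([12], Sect. VI.2.1). It gives

$$\log\prod_i\frac{f(\varepsilon_i+w_i)}{f(\varepsilon_i)}=-\Gamma_n-\frac v2+o_P(1),\qquad\Gamma_n=\sum_iw_i\ell(\varepsilon_i).$$

The matrix $R$ contributes $o_P(1)$ to both $S(0)$ and $\Gamma_n$. Given $\varepsilon$, the remaining parts are linear in the independent vectors $V_i$. The covariance of the first is $B_n$, the cross-covariance is $A_nt$, and the variance of the second tends to $v$ in probability.

Since $|\psi_i|\le1$ and $\max_i|\ell(\varepsilon_i)|=o_P(\sqrt n)$, Lyapunov's theorem applies conditionally on $\varepsilon$. So $(S(0),\Gamma_n)$ is asymptotically centered normal given $(T,A,B)$, with these covariances. The limiting likelihood ratio $\exp(-\Gamma-v/2)$ is positive and has conditional mean one. Tilting by it shifts the mean of the first component by $-At$. Le Cam's first and third lemmas ([21], Lem. 6.4 and Thm. 6.6) now give the claims. Tightness of $S(t)$ follows because $A_n$ and $B_n$ are tight. □

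**Lemma A.2.** *Let $f$ be any density with finite Fisher information, and let $0\le a_i\le C'$ be nonrandom. Let $\psi$ be a measurable subgradient, with values in $[-1,1]^n$, of a convex function on $\mathbb R^n$. For every $\eta>0$,*

$$P\Big(\frac1n\sum_ia_i\ell(\varepsilon_i)\psi_i(e)\le-\eta\Big)\to0,$$

*uniformly over the convex function and its subgradient.*

*Proof.* It suffices to treat an arbitrary sequence of such functions. Apply Lemma A.1 with $p=1$, $R=0$ and auxiliary variables $V_i\sim N(0,a_is_i)$. The sum in the statement is then $A_n$.

Suppose that $P(A_n\le-\eta)\ge\eta'>0$ along a subsequence. For every $t>0$, Lemma A.1 gives

$$\liminf P(S(t)>\eta t/2)\ge\eta'/2$$

along that subsequence. But $S(t)\le S(0)$ by (A.1), and $ES(0)^2\le C'$. This is a contradiction for large $t$. □

**Lemma A.3.** *Assume* A2, B1 *and* C*. There are $\eta,c_0>0$ such that the following holds with probability tending to one. For every $u\in\mathcal L$, at least $\delta n/4$ indices satisfy $|e_i-u_i|>\eta$. Moreover $F(e)\ge c_0n$ and, if $k=1$, $\sum_i\psi_i^2\ge c_0n$.*

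*Proof.* Suppose that the first claim fails. Then there is a set $H$ of at least $(1-\delta/4)n$ indices with $|P_He_H|\le\eta\sqrt n$. Here $P_H$ is the projection in $\mathbb R^H$ onto the orthogonal complement of the restriction of $\mathcal L$ to $H$. Its rank is $d\ge3\delta n/4$.

The $e_i$ are independent and have uniformly bounded densities, since $\int|f'|\le I_f^{1/2}$. Rudelson and Vershynin ([20], Thm. 1.1) proved that a rank $d$ orthogonal projection of such a vector has density at most $(C')^d$. A ball of radius $\eta\sqrt n$ in $\mathbb R^d$ has volume at most $(C'\eta)^d$. A union bound over $H$ therefore bounds the failure probability by $2^n(C'\eta)^{3\delta n/4}$, which tends to zero for small $\eta$.

By Assumption C, for large $n$ the values of $\rho_l$ and the moduli of its subgradients are bounded away from zero on $\{|x|>\eta\}$. Since $\mathbf 1\in\mathcal L$, the other two claims follow from (2.2) and (A.2). □

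**Lemma A.4.** *Under Assumptions* A, B *and* C*, there is $c>0$ such that $P(A_n\succeq cI_p)\to1$.*

*Proof.* By B3 and C, $F(g)=o(n)$. The subgradient inequality and Lemma A.3 give, with probability tending to one,

$$\frac1n\sum_is_i\varepsilon_i\psi_i\ge\frac{F(e)-F(g)}n\ge\frac{c_0}2.\tag{A.4}$$

We now transfer this bound from $\varepsilon_i$ to $\ell(\varepsilon_i)$.

Let $h_0(x)=\int_x^\infty uf(u)\,du$. This function increases for $x<0$ and decreases for $x>0$. By A3 it tends to zero at both ends of the interval $\{f>0\}$. For small $\eta>0$, put

$$h=(h_0-\eta)_+,\qquad\varphi(x)=x\,1\{h_0(x)>\eta\}.$$

Then $h$ has compact support inside $\{f>0\}$, the function $\varphi$ is bounded, and $h'=-\varphi f$ almost everywhere. By A3, we can fix $\eta$ so that $CE|\varepsilon_1-\varphi(\varepsilon_1)|<c_0/4$. Then (A.4) gives

$$\frac1n\sum_is_i\varphi(\varepsilon_i)\psi_i\ge\frac{c_0}4\tag{A.5}$$

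with probability tending to one.

Choose $\kappa>0$ with $\kappa h\le f/2$, and write $f$ as a mixture of densities $f_1\propto f-\kappa h$ and $f_0\propto h$. The density $f_1$ has finite Fisher information. Let $\ell_1=-f_1'/f_1$. Realize $\varepsilon_i=\zeta_i\varepsilon_i^{(1)}+(1-\zeta_i)\varepsilon_i^{(0)}$, where the labels $\zeta_i\in\{0,1\}$ and the variables $\varepsilon^{(j)}_i\sim f_j$ are all independent.

Given $\zeta$ and $\varepsilon^{(0)}$, the quantity $F(e)$ is a convex function of the vector $(g_i+s_i\varepsilon_i^{(1)})_i$, with subgradient $(\zeta_i\psi_i)_i$. Lemma A.2, applied conditionally with the density $f_1$, gives

$$\frac1n\sum_is_i\zeta_i\ell_1(\varepsilon_i)\psi_i\ge-o_P(1).$$

Given $\varepsilon$, the $\psi_i$ are fixed and the labels are independent, with

$$E[\zeta_i\ell_1(\varepsilon_i)\mid\varepsilon]=\frac{-f'+\kappa h'}{f}(\varepsilon_i)=\ell(\varepsilon_i)-\kappa\varphi(\varepsilon_i).$$

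Since $E[\zeta_i\ell_1(\varepsilon_i)^2]<\infty$, Chebyshev's inequality and (A.5) yield

$$\frac1n\sum_is_i\ell(\varepsilon_i)\psi_i\ge\frac{\kappa c_0}4-o_P(1).$$

For a unit vector $\theta$, the weights $a_i=\theta^T\Sigma_i\theta/s_i-C^{-3}s_i$ are bounded and nonnegative. Lemma A.2 therefore gives $\theta^TA_n\theta\ge C^{-3}\kappa c_0/4-o_P(1)$. Finally, $\|A_n\|\le C'$ with probability tending to one, so a finite net of unit vectors completes the proof. □

**Proof of Theorem 3.1.** The upper bounds on the eigenvalues follow from $|\psi_i|\le1$ and the law of large numbers. Lemma A.4 bounds $A_n$ from below. The lower bound for $B_n$ then follows from

$$(\theta^TA_n\theta)^2\le C'\,\theta^TB_n\theta\cdot\frac1n\sum_i\ell(\varepsilon_i)^2\qquad(|\theta|=1).$$

Fix a finite $(c^2/16)$-net $\{\theta_j\}$ of the unit sphere. Let $\Omega_r$ be the event that, for all $j$,

$$\theta_j^TS(r\theta_j)\le-cr/2\quad\text{and}\quad|S(r\theta_j)|\le2r/c .$$

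Lemma A.1 shows that $\lim_{r\to\infty}\liminf_nP(\Omega_r)=1$.

Let $|t|\ge2r$, and choose $\theta_j$ within $c^2/16$ of $t/|t|$. We have $t-r\theta_j=(|t|-r)\theta_j+|t|(t/|t|-\theta_j)$. So on $\Omega_r$,

$$S(r\theta_j)^T(t-r\theta_j)\le-\frac{cr|t|}4+\frac{cr|t|}8=-\frac{cr|t|}8.$$

Hence $G(t)\ge G(r\theta_j)+cr|t|/8$, and $G$ has a minimizer. By (A.1) and $|t-r\theta_j|\le3|t|/2$, we also have on $\Omega_r$

$$\inf_{|t|\ge2r}|S(t)|\ge cr/12.\tag{A.6}$$

The same bound holds for every subgradient of $G$. Thus $|\hat t|<2r$ on $\Omega_r$, which proves (i).

Now let $p=1$ and fix $x$. Given $V$, the vector $e_x$ has a density, and $F$ is differentiable almost everywhere. So $G$ is almost surely differentiable at $x$, with derivative $-S(x)$. Whenever a minimizer exists, convexity gives

$$\{S(x)<0\}\subset\{\hat t\le x\}\subset\{S(x)\le0\}.$$

By Lemma A.1, every subsequential limit of $S(x)$ has the form $B^{1/2}N-Ax$. Since $B>0$, this law has no atoms, and it gives mass $E\Phi(xA/\sqrt B)$ to $(-\infty,0]$. This proves (ii).

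For (iii), Lemma A.3 and A1 bound $B_n$ from below. By (A.3), $MX=MU\ne0$ with probability tending to one. Also $F(y)\to\infty$ as $|My|\to\infty$. So a minimizer exists, and the proof of (ii) applies. □

**Proof of Theorem 3.2.** We first show that $\hat B(\beta)=B_n+o_P(1)$. In case (I), this follows from (A.3) with $Q=M$, because $\operatorname{tr}M\ge\delta n$ and $|R|=o(\sqrt n)$.

In case (II), $\hat B(\beta)$ is the symmetric part of $n^{-1}(m+V)^TDM(V+R)$, where $D=\operatorname{diag}(\psi_i^2/M_{ii})$. The matrix $D$ is bounded and independent of $V$. Conditionally on $\varepsilon$, (A.3) gives $n^{-1}V^TDMV=B_n+o_P(1)$. The other terms are negligible, because $m^TDMV=O_P(\sqrt n)$ and $X^TDMR=o_P(n)$.

The eigenvalues of $B_n$ are bounded below, by Theorem 3.1 or, if $k=1$, by Lemma A.3. Lemma A.1 with $t=0$ gives $B_n^{-1/2}S(0)\xrightarrow{D}N(0,I_p)$. This proves the coverage statement.

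In both cases $\sup_b\|\hat B(b)\|=O_P(1)$. Hence $\sup_{b\in\mathcal C}|\hat S(b)|=O_P(1)$, and (A.6) gives the bound on $\mathcal C$. □

**Proof of Theorem 3.3.**

*Step 1: stability of the scores.* We show that for each $r$,

$$\sup_{|t|\le r}\frac1n|\psi(e_t)-\psi(e)|^2\to0\quad\text{in probability}.\tag{A.7}$$

The argument applies equally when $R$ is replaced by zero.

In case (a), the convex function $F$ is touched from above at every point by a function with $\lambda_n$-Lipschitz gradient. So $\nabla F$ is $\lambda_n$-Lipschitz, and cocoercivity of the gradient gives

$$|\psi(e_t)-\psi(e)|^2\le\lambda_n\,t^T\{S(0)-S(t)\}.$$

For fixed $t$, the difference $G(t)-G(0)$ lies between $-t^TS(0)$ and $-t^TS(t)$, so it is tight. By convexity, $\sup_{|t|\le r}|S(t)|=O_P(1)$, and (A.7) follows.

In case (b), note first that $q_l$ is unique. Otherwise $\rho_l^0$ would be affine on a translate of the interval $\{f>0\}$, with slope zero, contrary to Assumption C. Put $\nu_l=E\rho_l^0(\varepsilon_1-q_l)$.

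Let $|y-e|_1\le n^{2/3}$, let $(u,\mu)$ attain $F(y)$, and put $x_{il}=u_i+\mu_l-g_i$. By B3 and C, uniformly in such $y$,

$$\sum_l\frac1n\sum_i\rho_l^0(\varepsilon_i-x_{il})\le\sum_l\nu_l+o_P(1).\tag{A.8}$$

For a fixed level $\lambda$, let $\nu_{l,\lambda}(x)=E\min\{\rho_l^0(\varepsilon_1-x),\lambda\}$. As $x$ ranges over $\mathcal L-g$ and $a$ over $\mathbb R$, the vectors $(1\{\varepsilon_i-x_i>a\})_i$ take at most $(3n/d)^d$ values, where $d=\dim\mathcal L+2=o(n)$. The truncated loss is an integral, over a bounded range, of such indicators and their reversed versions. Symmetrization and Hoeffding's inequality therefore give

$$\sup_{x\in\mathcal L-g}\Big|\frac1n\sum_i\big[\min\{\rho_l^0(\varepsilon_i-x_i),\lambda\}-\nu_{l,\lambda}(x_i)\big]\Big|=o_P(1).$$

By Dini's theorem and coercivity, for every $\eta>0$ there is $c_\eta>0$ such that

$$\nu_{l,\lambda}(x)\ge\nu_l-o_\lambda(1)+c_\eta1\{|x-q_l|>\eta\}\quad\text{for all }x,$$

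where $o_\lambda(1)\to0$ as $\lambda\to\infty$. Comparing with (A.8), we find that $|x_{il}-q_l|\le\eta$ for all but $o_P(n)$ indices. Since $\rho_l^0$ is almost surely differentiable at $\varepsilon_i-q_l$, (A.2) and the uniform convergence of $\rho_l$ give

$$\sup_{|y-e|_1\le n^{2/3}}\frac1n\sum_i|\psi_i(y)-\bar\psi(\varepsilon_i)|^2=o_P(1).$$

As $\sup_{|t|\le r}|e_t-e|_1=O_P(\sqrt n)$, this proves (A.7). It also proves the stated formulas for $A_n$ and $B_n$.

In case (c), $F$ is a sum over groups. By duality, each summand is the maximum of a bounded number of linear forms. Its gradient is therefore locally constant outside a bounded number of hyperplanes. The subvector of $e$ in a group lies within distance $\eta$ of these hyperplanes with probability at most $C'\eta$. Passing to $e_t$ moves only $O_P(\eta^{-2})$ groups by more than $\eta$, uniformly in $|t|\le r$. Letting $\eta\to0$ proves (A.7).

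*Step 2: concentration over $V$.* Replacing $R$ by zero changes $G$ by $o(1)$ uniformly on compact sets, so we take $R=0$ in Steps 2–4. Let $V'$ be an independent copy of $V$, and define

$$D(y,v)=F(y+v)-F(y)-v^T\psi(y),\qquad a_t(y)=E\,F(y-V't/\sqrt n)-F(y).$$

Given $e$, the variable $D(e,-Vt/\sqrt n)$ has mean $a_t(e)$ and is convex in the independent variables $\xi_i=V_i^Tt$. Put $\xi_i'=(V_i')^Tt$ and $\Delta_i=\psi_i(e_t)-\psi_i(e)$. By the Efron–Stein inequality and convexity, its expected conditional variance is at most

$$\frac1n\sum_iE\big[(\xi_i-\xi_i')^2\Delta_i^2\big]\le C'\Big(\frac1n\sum_iE\Delta_i^4\Big)^{1/2}.$$

This tends to zero by (A.7), since $|\Delta_i|\le2$. Thus

$$D(e,-Vt/\sqrt n)=a_t(e)+o_P(1).\tag{A.9}$$

In particular, $a_t(e)$ is tight.

*Step 3: stability of $a_t$.* We show that, for fixed $t$ and $t'$,

$$a_t(e_{t'})=a_t(e)+o_P(1).\tag{A.10}$$

Let $\gamma(y)=E\psi(y-V't/\sqrt n)-\psi(y)$. By (A.7), $E|\gamma(e)|^2=o(n)$, so $n^{-1/2}V^T\gamma(e)=o_P(1)$. By contiguity, $n^{-1/2}V^T\gamma(e_{\theta t'})=o_P(1)$ for each $\theta\in[0,1]$. Hence the derivative of $\theta\mapsto a_t(e_{\theta t'})$ tends to zero in probability at each $\theta$.

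This function of $\theta$ is a difference of two convex functions. Their slopes at $\theta=0$ are tight by a second moment bound, and their slopes at $\theta=1$ are tight by contiguity. So the derivative is bounded by a tight variable, uniformly in $\theta$. Integrating over $\theta$ gives (A.10).

*Step 4: identification of the curvature.* Apply (A.9) with $-t$ in place of $t$. By contiguity we may then substitute $e_t$ for $e$, which gives $D(e_t,Vt/\sqrt n)=a_{-t}(e_t)+o_P(1)$. Add this to (A.9), write $b_t=a_t+a_{-t}$, and use (A.10). We obtain

$$t^T\{S(0)-S(t)\}=b_t(e_t)+o_P(1)=b_t(e)+o_P(1).\tag{A.11}$$

Take a subsequence along which $(b_t(e),A_n,B_n)$ converges in law to $(b,A,B)$. By Lemma A.1,

$$t^TS(0)\xrightarrow{D}t^TB^{1/2}N,\qquad t^TS(t)+b_t(e_t)\xrightarrow{D}t^TB^{1/2}N+b-t^TAt.$$

By (A.11), the two limits have the same law. Since $B$ is bounded and $N$ is independent of $(b,A,B)$, comparing second moments gives $b=t^TAt$ almost surely. Hence $t^T\{S(0)-S(t)\}=t^TA_nt+o_P(1)$ for each $t$. Integrating along the segment from $0$ to $t$, with domination by (A.1), gives

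$$G(t)-G(0)=-t^TS(0)+\tfrac12t^TA_nt+o_P(1).$$

*Step 5: conclusion.* This expansion also holds for the original $R$. By convexity it is uniform on compact sets, as in [18]. Consequently every subgradient of $G$ at $t$ equals $-S(0)+A_nt+o_P(1)$, uniformly on compact sets. Since $\hat t$ is tight and $A_n$ is bounded below, we obtain $\hat t=A_n^{-1}S(0)+o_P(1)$ and $\hat A=A_n+o_P(1)$.

Under Assumption D, (A.7) gives $\hat B(\hat\beta)=\hat B(\beta)+o_P(1)$. In case (II) this uses the Cauchy–Schwarz inequality and the bounded fourth moments of $X_i$. The studentized statistic is therefore $B_n^{-1/2}S(0)+o_P(1)$, which converges in law to $N(0,I_p)$. □

**Proof of Theorem 3.4.** Sufficiency follows from Theorem 3.1. For necessity, suppose that $E|\varepsilon_1|=\infty$. By reflection we may take $\tau>1/2$.

For $d\in\{1,2\}$, let $\bar a_r^{(d)}$ be the mean of the maxima of $r$ successive groups of $d$ errors. Then

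$$\bar a_r^{(2)}-\bar a_{2r}^{(1)}=\frac1{2r}\sum_{i\le r}|\varepsilon_{2i}-\varepsilon_{2i-1}|\to\infty\quad\text{a.s.}$$

So one of the two sequences is not tight. Hence there are $d$, a sign, a constant $\pi_*>0$ and integers $r_j\uparrow\infty$ such that the events $\Omega_j=\{\pm\bar a^{(d)}_{r_j}>j^2\}$ have probability at least $\pi_*$. We treat the positive sign first.

Let $n=jr_j$, $\eta=\min(1-\tau,2\tau-1)/2$ and $\gamma=\eta/j$. For other sample sizes we use only an intercept. Form $r_j$ groups of $d$ observations. Split the remaining observations into classes 0 and 1, with limiting proportions $1-\tau$ and $\tau$. Let $\mathcal L$ consist of the vectors which equal

- $a_i$ on group $i$,
- $b_0$ on class 0,
- $b_1=(1-\gamma)b_0+\gamma\,r_j^{-1}\sum_ia_i$ on class 1.

This space contains $\mathbf 1$ and has dimension $r_j+1=o(n)$.

Since $\psi\perp\mathcal L$, the sum of the scores in each group has modulus at most $\gamma n/r_j=\eta$. By (A.2), this forces the fitted $a_i$ to be the largest error in its group. Indeed, for $d=1$ a nonzero residual gives a score of modulus at least $1-\tau$. For $d=2$, a fitted value above the maximum gives the sum $2(\tau-1)$, and one below the maximum gives a sum of at least $2\tau-1$.

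Let $F_\varepsilon$ be the error distribution function. From $\sum_i\psi_i=0$ and the Glivenko–Cantelli theorem, the fitted values satisfy

$$(1-\tau)F_\varepsilon(b_0)=\tau\{1-F_\varepsilon(b_1)\}+o_P(1).$$

On $\Omega_j$ we have $b_1-(1-\gamma)b_0>\eta j$. So either $b_1>\eta j/2$ or $b_0<-\eta j/2$, and both sides of the last display are $o_P(1)$ on $\Omega_j$. Apart from $o_P(n)$ indices, $\psi_i$ then equals $\tau$ on class 0 and $\tau-1$ on class 1.

This pattern is nonrandom and $E\ell(\varepsilon_1)=0$, so $A_n1_{\Omega_j}=o_P(1)$. Lemma A.3 bounds $B_n$ from below. Theorem 3.1(iii) now gives, for every $x>0$,

$$\limsup_jP\big(-x<\sqrt n(\hat\beta-\beta)\le x\big)\le1-\pi_*.$$

Thus $\hat\beta$ is not $\sqrt n$-consistent. For the negative sign, interchange the proportions of the two classes. For $\tau=1/2$ and sample means that are not tight, the same proof applies with $d=1$ and $\eta=1/4$. □
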